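# Tight Contraction Certificates for Attitude Control Systems with Worst-Case Optimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a converse theory, with sharp degree bounds, for contraction-based reachability of attitude control systems on $\mathrm{SO}(3)\times\mathbb R^3$. We multiply a left-invariant norm by the exponential of a polynomial in the state and the tangent direction. The resulting convex condition contains the matrix inequality of Xu, Jafarpour, Zhao, Shi and Chen as a degree-zero case, allows torque disturbances, and needs no convexity of the initial set. For $C^2$ feedback laws on compact regions, we prove a converse. If an incremental bound $Ke^{ct}$ remains valid when the region and the $C^1$ bounds on the disturbance are enlarged by $\delta$, then a certificate of degree $O(\delta^{-1}\log\delta^{-1})$ establishes it with the same rate $c$ and overshoot $(1+\delta)K$. The degree is independent of $K$ and of the time horizon. Its order is optimal for these certificates in the worst case over feedback laws. Two examples show that state-dependent Riemannian metrics cannot match this guarantee.

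## 1 Introduction

Spacecraft and aerial vehicles must often respect pointing and rate constraints despite uncertain initial states and torques. One way to verify such constraints is to simulate a few trajectories and enlarge them by a bound on how quickly their neighbors can separate. Contraction theory supplies such bounds in Euclidean space [2, 3] and on manifolds [4]. Any loss in the exponential rate is compounded over time, so the success of the verification depends on how close the certified bound is to the true one.

Geometric methods for this problem fall into two groups. The first propagates intervals or zonotopes in a Lie algebra [5, 6]. The second searches for a Riemannian contraction metric, either invariant [1, 7], adapted to a particular attitude controller [8], or state-dependent [9]. In particular, Xu et al. [1, Theorem 4] obtain an incremental bound on $\mathrm{SO}(3)\times\mathbb R^3$ from a linear matrix inequality for a constant product metric. Their condition is easy to check, but it is only sufficient. It also requires a strongly convex initial set, and it never certifies a negative rate.

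Converse results show that richer certificates can approach the true rate. This is known for adapted metrics; see [10]. The closest work to ours is that of Oeri and Goluskin [11]. They use auxiliary functions of the state and the tangent direction, which are related to the Finsler–Lyapunov functions of [12]. For undisturbed Euclidean systems on compact invariant sets, their bounds converge to the maximal Lyapunov exponent [11, Propositions 1 and 2]. Those results do not estimate the degree or the overshoot. Degree bounds are available for ordinary polynomial Lyapunov functions [13], where the worst-case complexity is exponential [14].

In this paper, we determine how complex a nearly lossless contraction certificate for an attitude system has to be. We adapt the certificates of [11] to disturbed attitude dynamics, where they extend [1, Theorem 4]. Our main result is a quantitative converse for $C^2$ feedback laws on compact regions. Every incremental bound that holds with a robustness margin $\delta$ has a certificate of degree $O(\delta^{-1}\log\delta^{-1})$, with the same rate and with the overshoot increased by a factor of at most $1+\delta$. Only robustness to torques is assumed; the kinematic equation is never perturbed. We prove a matching worst-case lower bound, including the logarithm. We also give an undisturbed system on which Riemannian metrics lose a fixed factor in the overshoot. On a second system, they need conditioning or Lipschitz constants exponential in $1/\epsilon$ to come within $\epsilon$ of the optimal rate, whereas our certificates need nearly linear degree. The sufficiency argument is standard. To our knowledge, the matching degree bounds and the exponential separation are new.

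Section 2 fixes the notation and states the problem. Section 3 introduces the certificates and proves the main theorem, and Section 4 applies it to reachability. Section 5 proves optimality and makes the comparison with Riemannian metrics. Two technical lemmas are proved in the appendices.

## 2 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, and $\|\xi\|_M=(\xi^\top M\xi)^{1/2}$ for $M\succ0$. The hat map satisfies $\hat ab=a\times b$.

### 2.1 Geometry of $\mathrm{SO}(3)\times\mathbb R^3$

We regard $\mathcal M=\mathrm{SO}(3)\times\mathbb R^3$ as a subset of $\mathbb R^{12}$. For $\mathcal U\subset\mathcal M$, let $\mathcal U^\delta$ be the set of points of $\mathcal M$ at Euclidean distance at most $\delta$ from $\mathcal U$. A tangent vector $(R\hat\alpha,\beta)$ at $x=(R,\omega)$ is identified with $\xi=(\alpha,\beta)\in\mathbb R^6$. The symbol $D$ denotes the derivative with respect to $x$ in this frame.

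A positive definite $M\in\mathbb R^{6\times6}$ defines a complete left-invariant Riemannian metric with distance $d_M$. For $\mathcal I\subset\mathcal M$, let $d_{\mathcal I}(x,x')$ be the infimum of the $M$-lengths of piecewise $C^1$ curves in $\mathcal I$ from $x$ to $x'$. It equals $d_M(x,x')$ whenever $\mathcal I$ contains a minimal geodesic between the two points.

### 2.2 Attitude dynamics with disturbances

For an inertia matrix $J$ and a $C^2$ feedback law $\tau$, put $f(x)=J^{-1}(\tau(x)-\hat\omega J\omega)$. We study
$$
\dot R=R\hat\omega,\qquad \dot\omega=f(x)+w(t,x),\tag{1}
$$
where $Jw$ is a disturbance torque. For $\rho=(\rho_0,\rho_1)\in\mathbb R^2_{\ge0}$, the class $\mathcal W_\rho$ consists of the maps $w$ that are measurable in $t$, are $C^1$ in $x$, and satisfy $\|w\|\le\rho_0$ and $\|Dw\|\le\rho_1$. We write $\rho+\delta=(\rho_0+\delta,\rho_1+\delta)$. The undisturbed system is the case $\rho=0$.

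Let $\psi_w(x,t)$ be the solution of (1) that starts from $x$ at time $0$. For a family of solutions indexed by $s$, differentiating $\hat\alpha=R^\top\partial_sR$ in time gives $\dot\alpha=-\hat\omega\alpha+\beta$. The variational equation is therefore
$$
\dot\xi=(\mathcal A(x)+\mathcal B\,Dw)\xi,\qquad
\mathcal A=\begin{bmatrix}-\hat\omega&I\\A&B\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}0\\I\end{bmatrix},\quad [A\ \ B]=Df.\tag{2}
$$

**Definition 1 (Incremental bound).** Let $K\ge1$ and $c\in\mathbb R$. The system is *$(K,c)$-bounded on $(\mathcal U,\rho)$* if
$$
\limsup_{x'\to x}\frac{d_M(\psi_w(x',t),\psi_w(x,t))}{d_M(x',x)}\le Ke^{ct}
$$
whenever $w\in\mathcal W_\rho$ and $\psi_w(x,[0,t])\subset\mathcal U$. We call $K$ the overshoot and $c$ the rate.

Since $\psi_w$ is $C^1$ in $x$, this is equivalent to $\|\xi(t)\|_M\le Ke^{ct}\|\xi(0)\|_M$ for the solutions of (2) along such trajectories.

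### 2.3 Problem formulation

Theorem 4 of [1] takes $w=0$, $M=\operatorname{diag}(Q,P)$, and a strongly convex set $\mathcal I$ whose reachable tube over $[0,T]$ lies in a connected set $\mathcal U$. It states that if
$$
\begin{bmatrix}\hat\omega Q-Q\hat\omega-2cQ&Q+A^\top P\\Q+PA&B^\top P+PB-2cP\end{bmatrix}\preceq0\quad\text{on }\mathcal U,\tag{3}
$$
then distances between trajectories from $\mathcal I$ grow by a factor of at most $e^{ct}$ on $[0,T]$. Multiplying the upper left block by $Q^{-1}$ and taking the trace shows that (3) forces $c\ge0$.

We seek a convex extension of (3) that recovers any valid pair $(K,c)$, together with the complexity needed for a prescribed accuracy. The quantitative results use the following bounds.

**Assumption 2 (Bounded data).** The set $\mathcal U$ is nonempty and compact, and $\|\omega\|\le\Omega$ on $\mathcal U$. On $\{\|\omega\|\le\Omega+1\}$, the maps $f$ and $Df$ are bounded by $L$ and are $L$-Lipschitz. Moreover, $L^{-1}I\preceq M\preceq LI$ and $\rho_0,\rho_1\le L$.

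Such $\Omega$ and $L$ exist for every nonempty compact $\mathcal U$. No invariance of $\mathcal U$ is assumed. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\Omega$ and $L$.

## 3 Contraction Certificates on $\mathrm{SO}(3)\times\mathbb R^3$

In this section, we first define the certificates. We then state two lemmas and use them to prove the main theorem.

### 3.1 Direction-dependent metrics

Let $\mathbb S=\{u\in\mathbb R^6:\|u\|_M=1\}$ and $\mathcal Z=\mathcal U\times\mathbb S\subset\mathbb R^{18}$. We measure a tangent vector by
$$
\|\xi\|_M\exp W(x,\xi/\|\xi\|_M),
$$
where $W$ is a polynomial on $\mathbb R^{18}$. This function need not be convex in $\xi$.

Let $\mathcal F$ be the set of triples $(z,v,l)$ with $z=(R,\omega,u)\in\mathcal Z$ and
$$
l=u^\top M(\mathcal Au+\mathcal B\mu_1),\qquad
v=\big(R\hat\omega,\ f+\mu_0,\ \mathcal Au+\mathcal B\mu_1-lu\big)
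$$
for some $\|\mu_0\|\le\rho_0$ and $\|\mu_1\|\le\rho_1\|u\|$. Consider a solution of (1)–(2) in $\mathcal U$ with $w\in\mathcal W_\rho$ and $\xi\ne0$. Then $z=(x,\xi/\|\xi\|_M)$ and $h=\log\|\xi\|_M$ satisfy $(z,\dot z,\dot h)\in\mathcal F$ almost everywhere.

**Definition 3 (Certificate).** A polynomial $W$ is a *$(K,c)$-certificate on $(\mathcal U,\rho)$* if
$$
0\le W\le\log K\ \text{ on }\mathcal Z,\qquad \nabla W(z)\cdot v+l\le c\ \text{ on }\mathcal F.\tag{4}
$$

Put $p=\nabla_uW+(1-u^\top\nabla_uW)Mu$. Maximizing over $\mu_0$ and $\mu_1$ turns the second condition into
$$
\nabla_RW\cdot R\hat\omega+\nabla_\omega W\cdot f+p^\top\mathcal Au+\rho_0\|\nabla_\omega W\|+\rho_1\|u\|\,\|\mathcal B^\top p\|\le c\quad\text{on }\mathcal Z.\tag{5}
$$
For fixed $M$, these conditions are jointly convex in $(W,\log K,c)$. For $\rho=0$, inequality (5) is the attitude counterpart of the inequality in [11].

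### 3.2 Approximate paths and polynomial kernels

The converse will be proved by smoothing a value function of an enlarged system, as in converse Lyapunov theory [15]. The enlargement is related to the chains that define the Morse spectrum [16].

An *$\eta$-path* is a Lipschitz curve $(y,h):[0,t_1]\to\mathbb R^{18}\times\mathbb R$, with $t_1>0$, such that
$$
\operatorname{dist}\big((y,\dot y,\dot h),\mathcal F\big)\le\eta\quad\text{almost everywhere}.
$$
Its *gain* is $h(t_1)-h(0)-ct_1$. Such a path may leave the manifold and violate the kinematic equation. The first lemma shows that a small additional torque reproduces its growth, however long the path is.

**Lemma 4 (Realization by torques).** Under Assumption 2, there are $C_1\ge1$ and $\eta_1>0$, depending only on $\Omega$ and $L$, with the following property. For every $\eta$-path with $0<\eta\le\eta_1$, there are $w\in\mathcal W_{\rho+C_1\eta}$ and a solution $(\tilde x,\tilde\xi)$ of (1)–(2) such that, on $[0,t_1]$,
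$$
\tilde x\in\mathcal U^{C_1\eta},\qquad \|\tilde x-(y_1,\dots,y_{12})\|\le C_1\eta,\qquad \big|\log\|\tilde\xi\|_M-h\big|\le C_1\eta .
$$

**Proof.** See Appendix A. ∎

The second lemma is a version of the Chebyshev needle polynomials of [17].

**Lemma 5 (Polynomial kernel).** Let $m\in\{1,18\}$, $\ell\ge1$ and $0<\eta,\epsilon\le1/2$. There are a smooth probability density $k_0$ on $\mathbb R^m$, supported in $\{\|g\|\le\eta\}$, and a polynomial $k$ such that
$$
\|k_0\|_{C^1}\le C\eta^{-m-1},\qquad \|k-k_0\|_{C^1(\|g\|\le\ell)}\le\epsilon,\qquad \deg k\le\frac{C\ell}{\eta}\log\frac1{\eta\epsilon},
$$
where $C$ is an absolute constant.

**Proof.** See Appendix B. ∎

### 3.3 Tight bounds on the distance between trajectories

**Theorem 6 (Sufficiency and quantitative converse).** Let $K\ge1$ and $c\in\mathbb R$.

**(i)** Let $\mathcal U\subset\mathcal M$ be arbitrary, and suppose that there is a $(K,c)$-certificate on $(\mathcal U,\rho)$. Then the system is $(K,c)$-bounded on $(\mathcal U,\rho)$. Suppose also that all trajectories from $\mathcal I$ with disturbances in $\mathcal W_\rho$ exist and remain in $\mathcal U$ on $[0,T]$. Then, for $x,x'\in\mathcal I$, $w,w'\in\mathcal W_\rho$ and $t\in[0,T]$,
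$$
d_M(\psi_w(x,t),\psi_{w'}(x',t))\le Ke^{ct}d_{\mathcal I}(x,x')+K\sup\|\mathcal B(w-w')\|_M\int_0^te^{cs}\,ds.\tag{6}
$$

**(ii)** Let Assumption 2 hold and let $0<\delta\le1$. If the system is $(K,c)$-bounded on $(\mathcal U^\delta,\rho+\delta)$, then there is a $((1+\delta)K,c)$-certificate $W$ on $(\mathcal U,\rho)$ with
$$
\deg W\le\frac C\delta\log\frac{2+|c|}{\delta}.\tag{7}
$$

**Proof of (i).** Along a solution of (1)–(2) in $\mathcal U$, condition (4) makes $W(z)+h-ct$ nonincreasing. Since $0\le W\le\log K$, the transition matrix of (2) from time $t_0$ to time $t\ge t_0$ has $M$-norm at most $Ke^{c(t-t_0)}$. This proves the first claim.

Let $\gamma:[0,1]\to\mathcal I$ join $x$ to $x'$, and put $w_s=(1-s)w+sw'\in\mathcal W_\rho$. The curve $s\mapsto\psi_{w_s}(\gamma(s),t)$ lies in $\mathcal U$, and its tangent satisfies
$$
\dot\xi=(\mathcal A+\mathcal B\,Dw_s)\xi+\mathcal B(w'-w).
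$$
We apply variation of constants, integrate over $s$, and take the infimum over $\gamma$. This gives (6).

**Proof of (ii).** Put $\eta=\delta\min\{\eta_1/3,\,1/(24C_1)\}$. By Lemma 4, every $3\eta$-path is realized in $\mathcal U^\delta$ by a disturbance in $\mathcal W_{\rho+\delta}$. The error in $h$ is at most $\delta/8$ at each endpoint. Hence
$$
\text{every }3\eta\text{-path has gain at most }\log K+\delta/4.\tag{8}
$$

*Step 1: a bound independent of $K$.* Consider a $2\eta$-path with $t_1\ge1$ and $\|y(t_1)-y(0)\|\le\eta/2$. Replace $y(t)$ by $y(t)-(t/t_1)(y(t_1)-y(0))$ and keep $h$. The result is a $3\eta$-path with the same gain, whose $y$-component is closed. It can be repeated indefinitely, so (8) forces its gain to be nonpositive.

Partition the closed $2\eta$-neighborhood of $\mathcal Z$ into $N\le C\eta^{-18}$ cells of diameter at most $\eta/2$. Given any $2\eta$-path, set $i_0=0$. Inductively, let $j_a$ be the last integer time at which $y$ lies in the same cell as $y(i_a)$, and set $i_{a+1}=j_a+1$. Stop when $i_{a+1}>t_1$.

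No cell is used twice, so there are at most $N$ stages. Each interval $[i_a,j_a]$ contributes a nonpositive gain. Each remaining interval has length at most one and contributes at most $C+|c|$. Therefore
$$
\text{every }2\eta\text{-path has gain at most }\bar V:=C(1+|c|)\eta^{-18}.\tag{9}
$$

*Step 2: a value function.* Call a path *admissible* if it is an $\eta'$-path for some $\eta'<2\eta$. For $y_0\in\mathbb R^{18}$, let $V(y_0)$ be the supremum of $0$ and the gains of all admissible paths with $y(0)=y_0$.

A small translate of an admissible path is admissible and has the same gain. Thus $V$ is lower semicontinuous, and hence measurable. It vanishes outside the $2\eta$-neighborhood of $\mathcal Z$. By (8) and (9),
$$
0\le V\le V_{\max}:=\min\{\log K+\delta/4,\ \bar V\}.
$$

Fix $(z,v,l)\in\mathcal F$ and $\|g\|\le\eta$. The path $y(s)=z-g+sv$, $h(s)=s(l+\eta/2)$ is admissible on $[0,t]$ whenever $t\|v\|<\eta/2$. Concatenating it with admissible paths from its endpoint gives
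$$
V(z-g)\ge t(l+\eta/2-c)+V(z-g+tv).\tag{10}
$$

*Step 3: a polynomial.* Let $\mathcal Q$ be a cube of side $O(1)$ that contains the unit neighborhood of $\mathcal Z$. Apply Lemma 5 with $m=18$ and $\ell=\operatorname{diam}\mathcal Q$, where $\epsilon$ is chosen below. The function $V_0=k_0*V$ is smooth and takes values in $[0,V_{\max}]$. Integrate (10) against $k_0$, divide by $t$, and let $t\downarrow0$. This yields
$$
\nabla V_0(z)\cdot v+l\le c-\eta/2\quad\text{on }\mathcal F.
$$

Since $V$ has compact support, $k*V$ is a polynomial of degree at most $\deg k$. Moreover,
$$
\|k*V-V_0\|_{C^1(\mathcal Q)}\le\epsilon\,\bar V\operatorname{vol}(\mathcal Q).
$$
Take the largest $\epsilon\le1/2$ for which the right-hand side is at most $\eta/(16(1+\max_{\mathcal F}\|v\|))$. Then $W=k*V+\eta/8$ satisfies
$$
\frac\eta{16}\le W\le V_{\max}+\frac{3\eta}{16}\ \text{ on }\mathcal Q,\qquad \nabla W(z)\cdot v+l\le c-\frac\eta4\ \text{ on }\mathcal F.\tag{11}
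$$
We have $V_{\max}+\eta/4\le\log K+\delta/2\le\log((1+\delta)K)$, so $W$ is the required certificate. Finally, (9) gives $\log(1/\epsilon)\le C\log((2+|c|)/\delta)$, and (7) follows from Lemma 5. ∎

**Remark 7 (Degree zero).** For $W=0$ and $\rho=0$, condition (5) reads $M\mathcal A+\mathcal A^\top M\preceq2cM$. With $M=\operatorname{diag}(Q,P)$, this is exactly (3). Since $d_{\mathcal I}=d_M$ on strongly convex sets, part (i) with $K=1$ contains [1, Theorem 4].

Without disturbances, the margin can be dropped if no degree bound is required.

**Corollary 8 (Exact characterization).** Let $\mathcal U$ be nonempty and compact. The system is $(K,c)$-bounded on $(\mathcal U,0)$ if and only if, for every $\epsilon\in(0,1]$, it has a $((1+\epsilon)K,c+\epsilon)$-certificate on $(\mathcal U,0)$.

**Proof.** Sufficiency follows from Theorem 6(i) as $\epsilon\to0$. For necessity, put $K'=(1+\epsilon/3)K$ and choose $T_0$ with $K'\le e^{\epsilon T_0}$.

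For small $\delta$, the bound $K'e^{ct}$ holds on all trajectory segments in $\mathcal U^\delta$ with $w\in\mathcal W_{(\delta,\delta)}$ and duration $t\le T_0$. Otherwise, compactness and continuous dependence would produce an undisturbed segment in $\mathcal U$ that violates the bound $Ke^{ct}$.

Cutting longer segments into pieces of duration $T_0$ shows that the system is $(K',c+\epsilon)$-bounded on $(\mathcal U^\delta,(\delta,\delta))$. Apply Theorem 6(ii) with such a $\delta\le\epsilon/3$. ∎

Theorem 6 also controls how fast the best certified rate converges. For $s\ge0$, let $c^\star(s)$ be the infimum of all $c$ for which the system is $(K,c)$-bounded on $(\mathcal U^s,\rho+s)$ for some $K$. Let $c_n(s)$ be the corresponding infimum over certificates of degree at most $n$.

**Corollary 9 (Convergence rate).** Suppose that $\mathcal U$ is compact and contains an undisturbed trajectory defined for all $t\ge0$. There is a constant $C'$, independent of $s$ and $n$, such that
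$$
c^\star(s)\le c_n(s)\le c^\star\!\left(s+C'\,\frac{\log n}{n}\right)
$$
for all $s\in[0,1]$ and all large $n$. In particular, for almost every $s\in[0,1]$, we have $c_n(s)-c^\star(s)=O(n^{-1}\log n)$, with a constant that depends on the system and on $s$.

**Proof.** The function $c^\star$ is nondecreasing. It is bounded on $[0,2]$, because the matrices in (2) are bounded and $\mathcal U$ contains arbitrarily long segments. Assumption 2 holds uniformly for $s\in[0,1]$. The two inequalities now follow from parts (i) and (ii) of Theorem 6, with $\delta=C'n^{-1}\log n$ and $C'$ large. The last claim holds wherever the monotone function $c^\star$ is differentiable. ∎

## 4 Certificate-based Geometric Reachability

In this section, we turn certificates into reachable set bounds and show that a finite convex program finds them. We then treat incremental bounds that hold only for a given initial set and horizon.

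### 4.1 Over-approximation by a finite convex program

Let $\mathcal I$ be a $d_M$-ball with center $x_0$ and any radius $r$. Minimal geodesics from $x_0$ to points of $\mathcal I$ remain in $\mathcal I$. Under the hypotheses of Theorem 6(i), every state reachable at time $t\le T$ therefore lies within $d_M$-distance
$$
Ke^{ct}r+K\rho_0\|M^{1/2}\mathcal B\|\int_0^te^{cs}\,ds
$$
of the single simulation $\psi_0(x_0,t)$. No partition into strongly convex sets is needed.

**Proposition 10 (Finite program).** Let the hypotheses of Theorem 6(ii) hold with $|c|\le L$. There is a feasible second-order cone program with $(2/\delta)^{O(1)}$ variables and constraints, each of whose feasible points is a $((1+\delta)K,c)$-certificate on $(\mathcal U,\rho)$. It uses $f$ and $Df$ at finitely many points only.

**Proof.** Expand a polynomial of degree (7) in the tensor Chebyshev basis of $\mathcal Q$. Constrain each coefficient to have absolute value at most $2^{18}(\bar V+1)$. The polynomial in (11) meets this constraint, since it is bounded by $\bar V+1$ on $\mathcal Q$.

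By Markov's inequality, every polynomial that meets the constraint has first and second derivatives bounded by $(2/\delta)^{O(1)}$ on $\mathcal Q$. Thus $W$ and the left-hand side of (5) have a common Lipschitz constant $\Lambda=(2/\delta)^{O(1)}$ on $\mathcal Z$.

Impose (5) and $0\le W\le\log((1+\delta)K)$, each with margin $\eta/16$, on an $\eta/(16\Lambda)$-net of $\mathcal Z$. These are second-order cone constraints. They imply the unstrengthened conditions on all of $\mathcal Z$, and they are feasible by (11). ∎

### 4.2 A converse for a given initial set and horizon

The conclusion of [1, Theorem 4] concerns only trajectories that start in $\mathcal I$ and run until time $T$. Time-dependent certificates give a converse for bounds of this form.

**Theorem 11 (Finite horizon).** Let Assumption 2 hold, with $\mathcal I\subset\mathcal U$, $T\ge1$, $K\ge1$, $|c|\le L$ and $0<\delta\le1$. Suppose that
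$$
d_M(\psi_w(x,t),\psi_w(x',t))\le Ke^{ct}d_M(x,x')
$$
for all $x,x'\in\mathcal I^\delta$, $w\in\mathcal W_{\rho+\delta}$ and $t\in[0,T]$. Put $n=C\delta^{-1}\log(2T/\delta)$. Then there is a polynomial $W(t,z)$, of degree at most $n$ in $z$ and at most $nT$ in $t$, such that
$$
\begin{gathered}
W\ge0\ \text{ on }[0,T]\times\mathcal Z,\qquad W(0,\cdot)\le\log((1+\delta)K)\ \text{ on }\mathcal I\times\mathbb S,\\
\partial_tW+\nabla_zW\cdot v+l\le c\ \text{ on }[0,T]\times\mathcal F.
\end{gathered}
$$
Under the tube hypothesis of Theorem 6(i), any such $W$ implies (6) for $w=w'$, with overshoot $(1+\delta)K$.

**Proof.** The last claim follows as in Theorem 6(i), because $W(t,z)+h-ct$ is nonincreasing.

For the construction, take $\eta$ and the admissible paths from the proof of Theorem 6(ii). For $t>-2\eta$, let $V(t,y_0)$ be the supremum of $0$ and the gains of admissible paths from $y_0$ of duration less than $T+2\eta-t$. Put $V=0$ for $t\le-2\eta$. This function is lower semicontinuous, compactly supported, and bounded by $CT$.

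Let $|t|\le\eta$, and let $y_0$ be within $\eta$ of $\mathcal I\times\mathbb S$. Lemma 4 realizes each admissible path from $y_0$ by a trajectory that starts in the interior of $\mathcal I^\delta$. The part of the path up to time $T$ therefore has gain at most $\log K+\delta/4$. The remaining part lasts at most $3\eta$. After decreasing $\eta$ by a constant factor, we obtain $V(t,y_0)\le\log K+\delta/3$.

For $t\in[0,T]$, $(z,v,l)\in\mathcal F$, $|g_0|\le\eta$, $\|g\|\le\eta$ and small $s>0$, concatenation gives
$$
V(t-g_0,z-g)\ge s(l+\eta/2-c)+V(t-g_0+s,z-g+sv).
$$
Now repeat Step 3 with the product of two kernels from Lemma 5. Use $m=1$ and $\ell=T+2$ in time, and the previous kernel in $z$. The product has $C^1$ error at most $C\eta^{-19}\epsilon$, and $\|V\|_{L^1}\le CT^2$. It therefore suffices to take $\epsilon=\eta^{20}/(CT^2)$, which gives the stated degrees. ∎

For fixed $\delta$, the number of coefficients is linear in $T$ up to logarithmic factors, even when $c>0$.

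## 5 Optimality and Comparison with Riemannian Metrics

In this section, we take $M=I$ and $\rho=0$. The two main examples use the same construction.

### 5.1 Single-axis maneuvers

Near the rotations about $e_3$ by angles $|\theta|\le2$, write $R=e^{\theta\hat e_3}e^{\hat q}$ with $q\in e_3^\perp$, and write $\omega=(\omega_\perp,\omega_3)$. We identify $e_3^\perp$ with $\mathbb C$, so that $\hat e_3$ acts as multiplication by $\mathrm i$.

Let $\Sigma\subset[-2,2]\times\mathbb R$ be compact, and put
$$
\mathcal U=\{q=0,\ \omega_\perp=0,\ (\theta,\omega_3)\in\Sigma\}.
$$
Choose a scalar $g$ and real $2\times2$ matrices $a,b$, all smooth functions of $(\theta,\omega_3)$ near $\Sigma$. Define $f=(aq+b\omega_\perp,\,g)$ near $\mathcal U$, and extend it with a fixed smooth cutoff. This closed loop is realized, for any inertia, by $\tau=Jf+\hat\omega J\omega$.

On $\mathcal U$ the motion is $\ddot\theta=g$. Equation (2) splits into an axial block, which is the linearization of this planar system, and a transverse block
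$$
\dot\alpha_\perp=-\mathrm i\omega_3\alpha_\perp+\beta_\perp,\qquad \dot\beta_\perp=a\alpha_\perp+b\beta_\perp.\tag{12}
$$
On $\mathcal U^\delta$, with $w\in\mathcal W_{(\delta,\delta)}$ and $\delta$ small, the planar equations and the variational matrix change by $O(\delta)$. We write $\mathcal L=\omega_3\partial_\theta+g\,\partial_{\omega_3}$.

### 5.2 A matching lower bound

**Theorem 12 (Optimal degree).** There are a compact set $\mathcal U$ and constants $\Omega,L,C$ with the following property. For every sufficiently small $\delta>0$, there are a smooth feedback law satisfying Assumption 2 and a rate $c\in[0,L]$ such that:

1. the system is $(e,c)$-bounded on $(\mathcal U^\delta,(\delta,\delta))$;
2. every $((1+\delta)e,c)$-certificate on $(\mathcal U,0)$ has degree at least $C^{-1}\delta^{-1}\log(1/\delta)$.

**Proof.** We force the certificate to approximate a step function across a gap of width $O(\delta)$.

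*Step 1: the system.* Put $s=\omega_3-1+\theta^2$ and $\Sigma=\{|\theta|\le2,\ |s|\le1/4\}$. For $\Delta\in[0,1]$, take $g=-2\theta\omega_3+\theta s+\Delta$. Then
$$
\dot\theta=1-\theta^2+s,\qquad \dot s=\theta s+\Delta.\tag{13}
$$
Let $\Theta(s)$ be smooth and nonincreasing, equal to $1$ for $s\le-1/4$, to $0$ for $|s|\le1/8$, and to $-1$ for $s\ge1/4$. Fix $c_0>0$ so large that $\lambda=c_0+\mathcal L\Theta$ exceeds the norm of the axial block near $\Sigma$, for all $\Delta\in[0,1]$.

Define $\kappa=c_0+\mathrm i\nu(s)$, with $\nu\ge1$, by $1+|\kappa|^2=(2+c_0^2)e^{2\Theta+2}$. Take the complex scalars
$$
a=\frac{2\lambda}{\bar\kappa}-1,\qquad b=\frac{\mathcal L\kappa+\kappa(\kappa-\mathrm i\omega_3)-a}{\kappa}.
$$
Assumption 2 holds uniformly in $\Delta$.

The choice of $b$ makes the relation $\beta_\perp=\kappa\alpha_\perp$ invariant under (12). Consider a solution that satisfies this relation and has zero axial part. Then $|\alpha_\perp|$ is proportional to $e^{c_0t}$, so
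$$
\|\xi(t)\|=\text{const}\cdot e^{c_0t+\Theta(s(t))}.\tag{14}
$$
The Hermitian part of the transverse block is
$$
H=\frac12\begin{bmatrix}0&1+\bar a\\1+a&2\operatorname{Re}b\end{bmatrix}.
$$
By (14), its Rayleigh quotient at $(1,\kappa)^\top$ is $\lambda$. By the choice of $a$, the first entry of $(H-\lambda I)(1,\kappa)^\top$ vanishes. Since $\kappa\ne0$, the second entry vanishes too. As $\lambda>0$ and $\det H\le0$, it follows that $\lambda$ is the largest eigenvalue of $H$.

*Step 2: the robust bound.* Along disturbed trajectories in $\mathcal U^\delta$, there is thus a constant $C_2\ge1$, independent of $\Delta$, with
$$
\frac d{dt}\log\|\xi\|\le c_0+\frac d{dt}\Theta(s)+C_2\delta,\qquad |\dot s-\theta s-\Delta|\le C_2\delta.
$$
Take $\Delta=2C_2\delta$ and $c=c_0+C_2\delta$, and enlarge $L$ so that $c\le L$. Then $\dot s>0$ near $s=0$, so $s$ cannot pass from positive to negative values. Hence $\Theta(s(t))-\Theta(s(0))\le1$, which proves the first claim.

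*Step 3: the forced step.* Start (13) at $\theta=0$ with $4\Delta\le|s|\le1/8$. As long as $|s|\le1/4$, we have $0\le\theta\le2$, and $\theta\ge1/2$ for $t\ge1$. Also $\frac d{dt}|s|\ge\theta|s|-\Delta$. Therefore $|s|\ge3\Delta$ up to time $1$, and afterwards $|s|-2\Delta$ grows exponentially at rate at least $1/2$.

Thus $s$ keeps its sign and reaches absolute value $1/4$ within time $O(\log(1/\delta))$. The same holds in backward time, because the substitution $(t,\theta)\mapsto(-t,-\theta)$ only changes the sign of $\Delta$.

Let $W$ be a $((1+\delta)e,c)$-certificate of degree $n$. Let $u_0$ be the unit vector with zero axial part and transverse part a positive multiple of $(1,\kappa(0))$. The polynomial
$$
\Phi(s)=W\big(I,(1+s)e_3,u_0\big)
$$
has degree at most $n$ and takes values in $[0,2]$ on $[-1/4,1/4]$.

By (4) and (14), the quantity $W+\Theta-C_2\delta t$ is nonincreasing along the solutions in (14). We follow them forward when $s<0$ and backward when $s>0$, and use $0\le W\le1+\delta$. For small $\delta$, this gives
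$$
\Phi\ge\tfrac12\ \text{ on }[-\tfrac18,-4\Delta],\qquad 0\le\Phi\le C\delta\log(1/\delta)\le\sqrt\delta\ \text{ on }[4\Delta,\tfrac18].
$$

*Step 4: the degree.* Approximation of a step is a classical problem [18]. We give a direct estimate that is uniform in the width of the gap. Put $\Psi(\varphi)=\Phi(\frac14\sin\varphi)$, $r=32\Delta$ and $m=\lfloor\frac1{12}\log(1/\delta)\rfloor$. Then $|\Psi|\le\sqrt\delta$ on $[r,2r]$, while $\Psi(-r)\ge1/2$.

Interpolate $\Psi$ at $m+1$ equally spaced points of $[r,2r]$. By the Lagrange formula, the absolute value of the interpolant at $-r$ is at most
$$
\sqrt\delta\sum_{j=0}^m\frac{(3m)^m}{j!\,(m-j)!}\le\sqrt\delta\,(6e)^m\le\delta^{1/4}\le\frac14 .
$$
Bernstein's inequality for trigonometric polynomials gives $|\Psi^{(m+1)}|\le2n^{m+1}$. The interpolation remainder at $-r$ therefore yields
$$
\frac14\le\frac{2(3rn)^{m+1}}{(m+1)!}\le2\left(\frac{3ern}{m+1}\right)^{m+1}.
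$$
Hence $n\ge(m+1)/(24er)\ge C^{-1}\delta^{-1}\log(1/\delta)$. ∎

### 5.3 Limits of state-dependent Riemannian metrics

We say that a field $G(x)$ of positive definite $6\times6$ matrices *has rate $c$ on $\mathcal U$* if $e^{-ct}\|\xi(t)\|_{G(x(t))}$ is nonincreasing along the undisturbed solutions of (1)–(2) in $\mathcal U$. If $I\preceq G\preceq K^2I$, such a field certifies the overshoot $K$. Put $x_*=(I,0)$.

The second example below uses a variant of the matrices of Ando and Shih [19]. It gives a quantitative form, for attitude dynamics, of the nonexistence of Riemannian extremal norms observed for cocycles in [20].

**Theorem 13 (Separation).**

**(i)** Let $f=0$, and let $\mathcal U$ be a compact set containing $x_*$. There is a $(K,c)$-certificate on $(\mathcal U,0)$ with $Kc<1/2$. Every $G$ of rate $c$ with $I\preceq G\preceq K^2I$ satisfies $Kc\ge1/2$.

**(ii)** There are a smooth feedback law, a compact invariant set $\mathcal U$, and constants $K,c_0,C$ such that the following holds for all small $\epsilon>0$. The system has a $(K,c_0+\epsilon)$-certificate on $(\mathcal U,0)$ of degree at most $C\epsilon^{-1}\log(1/\epsilon)$, whose Lipschitz constant on $\mathcal Z$ is polynomial in $1/\epsilon$. In contrast, suppose that $G$ has rate $c_0+\epsilon$, satisfies $I\preceq G\preceq\Lambda I$, and is $\Lambda$-Lipschitz on $\mathcal U$. Then
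$$
\Lambda\ge C^{-1}e^{1/(20\epsilon)}.
$$

**Proof of (i).** Equation (2) gives
$$
\|\xi(t)\|\le(1+t)\|\xi(0)\|\le10e^{-9/10}e^{t/10}\|\xi(0)\|.
$$
Since $e^{-9/10}<1/2$, Corollary 8 provides the certificate.

At the equilibrium $x_*$, restrict $\mathcal A$ to the $(\alpha_1,\beta_1)$-plane. In a suitable $G(x_*)$-orthonormal basis, this restriction is $\left[\begin{smallmatrix}0&\mu\\0&0\end{smallmatrix}\right]$. Here $\mu\ge1/K$, because its Euclidean operator norm is one. The rate condition gives $c\ge\mu/2$.

**Proof of (ii).** Take $g=\theta-2\theta^3$ and $\Sigma=\{\omega_3^2=\theta^2-\theta^4\}$. This set consists of the origin and the two homoclinic orbits $\theta=\pm\operatorname{sech}t$. Put
$$
S_+=\frac45\begin{bmatrix}1&0\\1&1/5\end{bmatrix},\qquad S_-=\frac45\begin{bmatrix}1/5&-1\\0&1\end{bmatrix}.
$$
Both matrices have real logarithms and induced $\ell_\infty$-norm $24/25$.

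Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define
$$
N=\sum_\pm\mathbf 1_{\{\pm\omega_3>0\}}(\pm\omega_3)\,\chi'(\pm\theta)\log S_\pm .
$$
This is smooth near $\Sigma$, because $|\omega_3|>1/4$ there whenever $1/3\le|\theta|\le2/3$. Let $c_0$ exceed the norm of the axial block near $\Sigma$, and set
$$
\kappa=c_0I+\mathrm i\omega_3+N,\qquad a=\mathcal L\kappa-\kappa\,\mathrm i\omega_3,\qquad b=\kappa .
$$
In the variable $\zeta=\beta_\perp-\kappa\alpha_\perp$, equation (12) becomes
$$
\dot\alpha_\perp=(c_0I+N)\alpha_\perp+\zeta,\qquad\dot\zeta=0.\tag{15}
$$

*Upper bound.* Along a disturbed trajectory in $\mathcal U^\delta$, equation (15) holds up to $O(\delta)\|\xi\|$. This remains true if the factor $\pm\omega_3$ in $N$ is replaced by $\pm\dot\theta$. Call the resulting matrix $\tilde N$.

For small $\delta$, each visit to a strip $\{1/3\le\pm\theta\le2/3,\ \pm\omega_3>0\}$ is a monotone crossing. A complete crossing has transition matrix exactly $S_\pm$ under $\dot\alpha_\perp=\tilde N\alpha_\perp$. Only the first and last crossings in a time interval can be incomplete. Thus the transition matrices of $\tilde N$ are uniformly bounded.

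Since $c_0>0$, the transition matrices of (15) with $\tilde N$ in place of $N$, and those of the axial block, are $O(e^{c_0t})$ over any interval of length $t$. By Grönwall's inequality, the system is $(C,c_0+C\delta)$-bounded on $(\mathcal U^\delta,(\delta,\delta))$. Theorem 6(ii) with $\delta=\epsilon/C$ gives the certificate. Its Lipschitz bound follows from (11) and Markov's inequality.

*Lower bound.* Let $|\alpha_\perp|_*$ be the $G(x_*)$-norm of the transverse vector $(\alpha_\perp,c_0\alpha_\perp)$. At times $\pm T$ on either homoclinic orbit, we have $x=x_*+O(e^{-T})$ and $\kappa=c_0I+O(e^{-T})$. Consequently,
$$
\|(\alpha_\perp,\kappa\alpha_\perp)\|_{G(x)}^2=\big(1+O(\Lambda e^{-T})\big)|\alpha_\perp|_*^2 .
$$
Take $T=\log(C\Lambda)$, with $C$ large enough that the two norms agree within a factor of $1.01$.

Solutions with $\zeta=0$ satisfy $\alpha_\perp(T)=e^{2c_0T}S_\pm\alpha_\perp(-T)$. The rate condition therefore bounds the $|\cdot|_*$-operator norms of both $S_+$ and $S_-$ by $1.01^2e^{2\epsilon T}$. On the other hand, the parallelogram law gives
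$$
|S_+e_1|_*^2+|S_-e_2|_*^2=\tfrac{32}{25}\big(|e_1|_*^2+|e_2|_*^2\big).
$$
Hence $1.01^2e^{2\epsilon T}\ge4\sqrt2/5$. This implies $2\epsilon T\ge1/10$, and the bound on $\Lambda$ follows. ∎

## 6 Conclusion and Future Work

We extended the contraction condition of [1] to a convex family of certificates that recovers both the rate and the overshoot of an attitude system on a compact region. Under a robustness margin $\delta$, the worst-case degree needed is $\Theta(\delta^{-1}\log\delta^{-1})$ for bounded rates. State-dependent Riemannian metrics do not admit the same guarantee.

These are complexity results, and we report no numerical experiments. The exponent in Proposition 10 is large, and the degree bound concerns $W$ itself, not the multipliers of a sum-of-squares relaxation. Bounding those multipliers and using symmetry to reduce the program size are natural next steps.

## Appendix A. Realization of Approximate Paths

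We prove Lemma 4. Derivative identities hold almost everywhere, and no constant depends on the duration $t_1$.

*Step 1: projection.* The map
$$
\Pi(Y,\omega,u)=\big(Y(Y^\top Y)^{-1/2},\ \omega,\ u/\|u\|_M\big)
$$
is a smooth retraction of a neighborhood of $\mathcal M\times\mathbb S$ onto that manifold. For $(z,v,l)\in\mathcal F$, the vector $v$ is tangent to the manifold. Thus $\Pi$ fixes $z$, and its differential at $z$ fixes $v$. It follows that $(\Pi y,h)$ is an $O(\eta)$-path with $\Pi y-y=O(\eta)$.

Write $\Pi y=(x,u)$, $x=(R,\omega)$ and $\xi=e^hu$, so that $\|\xi\|_M=e^h$. Define measurable residuals by
$$
\dot R=R(\omega+r_0)^\wedge,\qquad \dot\xi=\mathcal A(x)\xi+(r_1,r_2).
$$
The definition of $\mathcal F$ and Assumption 2 give
$$
\begin{gathered}
r_0=O(\eta),\qquad \|\dot\omega-f(x)\|\le\rho_0+O(\eta),\\
\|r_1\|=O(\eta)\|\xi\|,\qquad \|r_2\|\le(\rho_1+O(\eta))\|\xi\|.
\end{gathered}\tag{A.1}
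$$
A torque cannot produce $r_0$ or $r_1$. We remove these two residuals with stable filters.

*Step 2: correction of the attitude.* For $\|\vartheta\|<\pi$, there is a smooth matrix $\Gamma(\vartheta)$, with $\Gamma(0)=I$, such that $\dot\vartheta=\Gamma(\vartheta)b$ implies $\frac d{dt}e^{\hat\vartheta}=e^{\hat\vartheta}\hat b$. It is the inverse right Jacobian of the exponential map. Solve
$$
\dot\vartheta=\Gamma(\vartheta)(\nu-Rr_0),\qquad\dot\nu=-\vartheta-2\nu,\qquad \vartheta(0)=\nu(0)=0.
$$
This is a constant Hurwitz system with a perturbation of size $O(\|(\vartheta,\nu)\|^2+\eta)$. For small $\eta$, a quadratic Lyapunov function has a forward invariant sublevel set of radius $O(\eta)$. Hence $(\vartheta,\nu)=O(\eta)$ throughout $[0,t_1]$.

Put $\tilde R=e^{\hat\vartheta}R$ and $\tilde\omega=\omega+R^\top\nu$. Then
$$
\dot{\tilde R}=e^{\hat\vartheta}(\nu-Rr_0)^\wedge R+\tilde R(\omega+r_0)^\wedge=\tilde R\,\hat{\tilde\omega}.
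$$
Thus $\tilde x=(\tilde R,\tilde\omega)$ satisfies the kinematic equation exactly. Moreover, $\tilde x-x=O(\eta)$ and $\dot{\tilde\omega}-\dot\omega=O(\eta)$. Therefore $\tilde\mu_0=\dot{\tilde\omega}-f(\tilde x)$ satisfies $\|\tilde\mu_0\|\le\rho_0+O(\eta)$.

*Step 3: correction of the variation.* Redefine $r_1$ and $r_2$ with $\mathcal A(\tilde x)$ in place of $\mathcal A(x)$. The bounds (A.1) remain valid. Choose a constant $\lambda=O(1)$ with $\lambda\ge1+|\dot h|$, and solve
$$
\dot a=b-\tilde Rr_1,\qquad \dot b=-2\lambda^2a-3\lambda b,\qquad a(0)=b(0)=0.
$$
The eigenvalues of this filter are $-\lambda$ and $-2\lambda$. Consequently,
$$
\|(a,b)(t)\|\le C\eta\int_0^te^{-\lambda(t-s)}e^{h(s)}\,ds\le C\eta\,e^{h(t)}.
$$
Put $\tilde\xi=(\tilde\alpha,\tilde\beta)=\xi+(\tilde R^\top a,\tilde R^\top b)$. Then $\log\|\tilde\xi\|_M=h+O(\eta)$. Since
$$
\frac d{dt}(\tilde R^\top a)=-\hat{\tilde\omega}\tilde R^\top a+\tilde R^\top b-r_1,
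$$
we have $\dot{\tilde\alpha}=-\hat{\tilde\omega}\tilde\alpha+\tilde\beta$ exactly. The residual in the second block changes by $O(\eta)\|\xi\|$. Thus
$$
\dot{\tilde\xi}=\mathcal A(\tilde x)\tilde\xi+\mathcal B\tilde\mu_1,\qquad \|\tilde\mu_1\|\le(\rho_1+O(\eta))\|\tilde\xi\|.
$$

*Step 4: the disturbance.* Choose a smooth function $\varphi$ on $[0,\infty)$ with $\varphi(r)=r$ near $0$, $|\varphi'|\le1$, and $\varphi(r)=0$ for $r\ge\eta$. In the exponential coordinates $\zeta=((\log R)^\vee,\omega)$, define $\sigma=\varphi(\|\zeta\|)\zeta/\|\zeta\|$, and extend it by zero to $\mathcal M$. This map is smooth and satisfies
$$
\sigma(I,0)=0,\qquad D\sigma(I,0)=I,\qquad \|\sigma\|\le\eta,\qquad \|D\sigma\|\le1+O(\eta).
$$
With $E=\tilde\mu_1\tilde\xi^\top/\|\tilde\xi\|^2$, put
$$
w(t,R',\omega')=\tilde\mu_0(t)+E(t)\,\sigma\big(\tilde R(t)^\top R',\ \omega'-\tilde\omega(t)\big).
$$
Set $w=0$ for $t>t_1$ and on the exceptional null set of times.

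Left translations preserve the frame, so $w\in\mathcal W_{\rho+O(\eta)}$. Along $\tilde x$ we have $w=\tilde\mu_0$ and $Dw\,\tilde\xi=\tilde\mu_1$. Hence $(\tilde x,\tilde\xi)$ solves (1)–(2) and satisfies the stated estimates. ∎

## Appendix B. Construction of the Polynomial Kernel

We prove Lemma 5. Put $r=\eta/2$, let $T_n$ be the Chebyshev polynomial of degree $n$, and define
$$
q(g)=T_n\!\left(1+\frac{r^2-\|g\|^2}{4\ell^2}\right).
$$
Then $q\ge1$ for $\|g\|\le r$, and $|q|\le1$ for $r\le\|g\|\le2\ell$. For $s\ge0$ we have $T_n(1+s)\ge\frac12(1+\sqrt{2s})^n$. This gives $q\ge\frac12e^{nr/(4\ell)}$ for $\|g\|\le r/2$, and therefore
$$
Z:=\int_{\|g\|\le r}q(g)\,dg\ge C^{-1}r^me^{nr/(4\ell)}.
$$

Let $\phi$ be a standard mollifier supported in the ball of radius $r$, and put
$$
k=Z^{-1}\,\phi*q,\qquad k_0=Z^{-1}\,\phi*\big(q\,\mathbf 1_{\{\|g\|\le r\}}\big).
$$
The function $k$ is a polynomial of degree at most $2n$. The function $k_0$ is a smooth probability density supported in the ball of radius $\eta$, and $\|k_0\|_{C^1}\le\|\phi\|_{C^1}\le C\eta^{-m-1}$.

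On $\{\|g\|\le\ell\}$, the difference $k-k_0$ involves only points at which $|q|\le1$. Hence
$$
\|k-k_0\|_{C^1(\|g\|\le\ell)}\le\frac{C}{rZ}\le Cr^{-m-1}e^{-nr/(4\ell)}.
$$
This is at most $\epsilon$ for $n=\lceil(4\ell/r)\log(Cr^{-m-1}/\epsilon)\rceil$, which gives the stated degree. ∎
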